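# A Direct Proof of Singular Value Shrinkage in the Multivariate Linear Regression with Orthogonal Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan, Ekici, Lu and Monteiro showed that, under an orthogonal design, least squares with a bound on the Ky Fan norm of the coefficient matrix soft-thresholds the singular values of the ordinary least squares estimate. We prove this result, including uniqueness, by expanding one square and bounding its cross term with the Cauchy–Schwarz inequality. The proof uses no von Neumann trace inequality, subdifferential, reduction to diagonal matrices or Lagrange form. We also give a self-contained proof of their consistency result, for an orthogonal design and Gaussian noise whose covariance has bounded largest eigenvalue. There, a single Gaussian integral takes the place of a limit theorem for random matrices and yields a finite sample bound.

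**Key words:** Ky Fan norm, nuclear norm, orthogonal design, soft thresholding, singular value decomposition.

## 1 Introduction

When several related responses are predicted from the same explanatory variables, it is often useful to look for a coefficient matrix of low rank. With $n$ observations, $p$ predictors and $q$ responses, the model is

$$Y = XB + E, \tag{1}$$

where $Y$ is $n\times q$, $X$ is a fixed $n\times p$ matrix, $B$ is $p\times q$, and the rows of $E$ are independent $\mathcal N(0,\Sigma)$ vectors. Yuan, Ekici, Lu and Monteiro (2006) estimate $B$ by solving

$$\min_C \|Y-XC\|^2 \qquad\text{subject to}\qquad \|C\|_*\le t. \tag{2}$$

Here $\|\cdot\|$ is the Frobenius norm, and the Ky Fan or nuclear norm $\|C\|_*$ is the sum of the singular values of $C$. Their main theoretical result, Lemma 1 of that paper, solves (2) when $X'X=nI$: the least squares singular vectors are kept, and the singular values are lowered by a common amount and truncated at zero. Their Lemma 2 deduces consistency.

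Three kinds of proof of this formula are in common use. The original one passes to the Lagrange form of (2) and applies von Neumann's trace inequality; see also Chen, Dong and Chan (2013). The second, due to Cai, Candès and Shen (2010), verifies an optimality condition for the Lagrange form using the subdifferential of the nuclear norm (Watson, 1992). Both are short, but each rests on a separate theorem of matrix analysis.

The third kind reduces the problem to diagonal matrices (Yu and Schuurmans, 2011; Boas, Dutta, Li, Mercier and Niderman, 2017). The version of Boas et al. is the simplest self-contained proof that we know. It rotates the problem, shows that deleting off-diagonal entries cannot increase the nuclear norm, solves a penalized scalar problem by cases, and then returns from the penalty to the constraint.

In this paper, we compare the candidate with an arbitrary feasible matrix directly, so that no intermediate optimization problem is needed. The comparison uses the part of the least squares estimate that thresholding removes. This is the same matrix that Cai et al. recognize as a multiple of a subgradient, and our proof can be read as their verification with the convex analysis taken out. Its two ingredients are standard: the obtuse angle criterion for a nearest point, and the duality inequality between the spectral and nuclear norms. Each is proved in a line where it is used. We claim a shorter complete argument, and no novelty for these ingredients.

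Section 2 proves the closed form and Section 3 proves consistency. The two results are numbered as in Yuan et al. (2006). Section 4 compares the arguments with earlier ones.

## 2 Orthogonal Design

Write $\langle A,C\rangle=\operatorname{trace}(A'C)$ and $x_+=\max\{x,0\}$, and let $\sigma_i(A)$ be the $i$th largest singular value of $A$. All sums run from $1$ to $\min\{p,q\}$. Suppose that $X'X=nI$, and take any singular value decomposition of the least squares estimate,

$$\widehat B^{\rm LS}=X'Y/n=\sum_i d_i\,u_iv_i', \qquad d_1\ge d_2\ge\cdots\ge 0 .$$

For $\lambda\ge0$, define

$$\widehat B=\sum_i (d_i-\lambda)_+\,u_iv_i'. \tag{3}$$

As $\lambda$ increases from zero, $\|\widehat B\|_*=\sum_i(d_i-\lambda)_+$ falls continuously from $\sum_i d_i$ to zero. The value of $\lambda$ required below therefore always exists.

**Lemma 1** *Suppose that $X'X=nI$ and $t\ge0$. Let $\lambda\ge 0$ satisfy $\sum_i(d_i-\lambda)_+=\min\{t,\sum_i d_i\}$. Then $\widehat B$ is the unique minimizer of (2). More precisely, $\|\widehat B\|_*\le t$, and every $C$ with $\|C\|_*\le t$ satisfies*

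$$\|Y-XC\|^2\ \ge\ \|Y-X\widehat B\|^2+n\|C-\widehat B\|^2 .$$

*Proof.* The choice of $\lambda$ makes $\widehat B$ feasible. Put

$$R=\widehat B^{\rm LS}-\widehat B=\sum_i\min\{d_i,\lambda\}\,u_iv_i'.$$

Since $X'(Y-X\widehat B)=nR$, expanding the square gives

$$\|Y-XC\|^2=\|Y-X\widehat B\|^2+n\|C-\widehat B\|^2+2n\langle R,\widehat B-C\rangle. \tag{4}$$

It suffices to show that $\langle R,C\rangle\le\langle R,\widehat B\rangle$. If $t\ge\sum_i d_i$, then $R=0$ and we are done. Otherwise, because $\min\{d_i,\lambda\}=\lambda$ whenever $(d_i-\lambda)_+\neq0$,

$$\langle R,\widehat B\rangle=\sum_i\min\{d_i,\lambda\}\,(d_i-\lambda)_+=\lambda t. \tag{5}$$

For a unit vector $b$ we have $\|Rb\|^2=\sum_i\min\{d_i,\lambda\}^2(v_i'b)^2\le\lambda^2$. Hence, if $C=\sum_j s_ja_jb_j'$ is a singular value decomposition, the Cauchy–Schwarz inequality gives

$$\langle R,C\rangle=\sum_j s_j\,a_j'Rb_j\le\lambda\sum_j s_j\le\lambda t. \tag{6}$$

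Together, (5) and (6) prove the claim. ▮

The proof places no restriction on the shape or rank of $\widehat B^{\rm LS}$, and it allows ties among the singular values.

The Lagrange form was not needed, but it follows from the same lines. For any $\lambda\ge0$ and any $C$, the calculations in (5) and (6) give $\langle R,\widehat B\rangle=\lambda\|\widehat B\|_*$ and $\langle R,C\rangle\le\lambda\|C\|_*$. By (4), the criterion $Q(C)=\frac12\|Y-XC\|^2+n\lambda\|C\|_*$ therefore satisfies

$$Q(C)\ge Q(\widehat B)+\frac n2\|C-\widehat B\|^2,$$

so $\widehat B$ is also its unique minimizer.

## 3 Consistency

We now let $\lambda$ be a nonrandom tuning parameter in (3) and compare the singular values of $\widehat B$ with those of $B$. The main task is to bound the largest singular value of a Gaussian matrix. Yuan et al. do this with the limit theorem of Johnstone (2001). The usual finite sample alternatives are a Gaussian comparison inequality (Davidson and Szarek, 2001) and a covering of the sphere (Vershynin, 2012). Bunea, She and Wegkamp (2011) use finite sample bounds of this type for rank selection.

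We instead apply the matrix to an independent Gaussian vector and evaluate one expectation in both orders. Estimating a matrix norm with a random test vector is an old device (Dixon, 1983; Sankar, Spielman and Teng, 2006). Averaging an exponential over a Gaussian parameter is familiar as the method of mixtures (see de la Peña, Klass and Lai, 2004).

**Lemma 2** *Assume model (1) with $X'X=nI$ and $\sigma_1(\Sigma)\le\tau^2$, where $\tau>0$. For any nonrandom $\lambda>0$, with probability at least $1-2^{(p+q)/2}\exp\{-n\lambda^2/(8\tau^2)\}$,*

$$\sigma_i(B)-2\lambda\ \le\ \sigma_i(\widehat B)\ \le\ \sigma_i(B)\qquad\text{for all } i. \tag{7}$$

*In particular, let $n\to\infty$ with $\tau$ fixed, $\lambda\to0$ and $\max\{p,q\}/n=o(\lambda^2)$. Then $\max_i|\sigma_i(\widehat B)-\sigma_i(B)|\to_p0$, and with probability tending to one, $\sigma_i(\widehat B)=0$ for every $i$ such that $\sigma_i(B)=0$.*

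*Proof.* We may write $E=Z\Sigma^{1/2}$, where $Z$ has independent $\mathcal N(0,1)$ entries. The columns of $X/\sqrt n$ are orthonormal, so the $p\times q$ matrix $G=X'Z/\sqrt n$ also has independent $\mathcal N(0,1)$ entries. Moreover,

$$\sigma_1(\widehat B^{\rm LS}-B)=\sigma_1(G\Sigma^{1/2})/\sqrt n\le\tau\,\sigma_1(G)/\sqrt n. \tag{8}$$

Let $z\sim\mathcal N(0,I_q)$ and $g\sim\mathcal N(0,I_p)$ be independent of each other and of $G$. For fixed $G$ with leading left singular vector $a$, we have $\|Gz\|\ge a'Gz$ and $a'Gz\sim\mathcal N(0,\sigma_1^2(G))$. For fixed $z$, the vector $Gz$ is distributed as $\|z\|g$. These two facts give the first two steps of

$$\mathbb E\,e^{\sigma_1^2(G)/8}\ \le\ \mathbb E\,e^{\|Gz\|/2}\ =\ \mathbb E\,e^{\|z\|\|g\|/2}\ \le\ \mathbb E\,e^{(\|z\|^2+\|g\|^2)/4}\ =\ 2^{(p+q)/2}. \tag{9}$$

Here we used $\mathbb E e^{s\xi}=e^{s^2/2}$ and $\mathbb E e^{\xi^2/4}=\sqrt2$ for $\xi\sim\mathcal N(0,1)$. By (8), (9) and Markov's inequality, the event $\sigma_1(\widehat B^{\rm LS}-B)\le\lambda$ has at least the stated probability.

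Next we need Weyl's perturbation inequality, and we include its usual proof. Given $p\times q$ matrices $A$ and $C$, choose a unit vector $x$ in the span of the first $i$ right singular vectors of $A$ that is orthogonal to the first $i-1$ right singular vectors of $C$. This is possible because it imposes $i-1$ linear conditions on a space of dimension $i$. Then

$$\sigma_i(A)\le\|Ax\|\le\|Cx\|+\|(A-C)x\|\le\sigma_i(C)+\sigma_1(A-C).$$

Applying this to $\widehat B^{\rm LS}$ and $B$ in both orders shows that, on the event above, $|d_i-\sigma_i(B)|\le\lambda$ for all $i$. Since $\sigma_i(\widehat B)=(d_i-\lambda)_+$ and $\sigma_i(B)\ge0$, we obtain (7).

Under the asymptotic assumptions, $n\lambda^2/(p+q)\to\infty$, so the probability of (7) tends to one. Both remaining conclusions follow from (7) and $\lambda\to0$. ▮

The bound on $\sigma_1(\Sigma)$ is automatic when $\Sigma$ does not change with $n$. Yuan et al. do not list it in their statement, but they use it in passing from their equation (18) to their equation (19). It cannot simply be dropped. If $p=q=1$, $B=0$ and $\Sigma=n$, then $\widehat B^{\rm LS}\sim\mathcal N(0,1)$, and $P(\widehat B=0)\to0$ as $\lambda\to0$.

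## 4 Discussion

The proof of Lemma 1 consists of the identities (4) and (5) and the inequality (6). The only matrix theorem it assumes is the existence of the singular value decomposition, which is already needed to state the result. It does not require knowing that $\|\cdot\|_*$ is a norm, that the feasible set is convex, or that a minimizer exists.

Von Neumann's inequality becomes unnecessary because we pair $C$ with $R$, whereas the original proof pairs it with $\widehat B^{\rm LS}$. A sharp bound on $\langle\widehat B^{\rm LS},C\rangle$ must match two ordered lists of singular values. The singular values of $R$ all equal $\lambda$ in the directions that $\widehat B$ retains, so a bound by the largest one is already sharp. The same observation removes the subdifferential formula and the appeal to strict convexity from the proof of Cai et al. Compared with the proof of Boas et al., (6) costs about as much as their inequality for the diagonal. Their rotation, scalar minimization and passage from penalty to constraint are replaced by the two identities, which also give uniqueness with a quadratic margin.

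Any proof of Lemma 1 must contain the duality inequality behind (6) in some form, because the closed form implies it. Let $R$ be any matrix, with leading singular vectors $u,v$ and $\lambda=\sigma_1(R)$, and let $\|C\|_*\le1$. For $Y=X(R+tuv')$ with $t>0$, the closed form says that $tuv'$ solves (2). Comparing it with $tC$ through (4) gives

$$t\|C-uv'\|^2+2(\lambda-\langle R,C\rangle)\ge0,$$

and letting $t\to0$ yields $\langle R,C\rangle\le\sigma_1(R)$.

In Lemma 2, the line (9) replaces all use of random matrix theory. Its constants are weaker than those given by Gaussian comparison, but it has the correct order $\sqrt{p+q}$ for $\sigma_1(G)$. It therefore covers the whole range of tuning parameters considered by Yuan et al.
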